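# Global Detumbling and Practical Attitude Synchronization of Multiple Spacecraft from Relative Attitudes with Small Persistent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**: This paper studies spacecraft that have no gyroscopes, no inertial attitude reference and no communication. Each one measures only its attitude relative to its parents in a directed graph. The inertia matrices are unknown within known bounds, the spacecraft have labels and a common clock, and the torques are not saturated. Suppose that the graph is leaderless and has a directed spanning tree. For any attitude tolerance, a distributed controller is constructed that synchronizes the attitudes to that tolerance from every initial state. It withstands arbitrary measurement noise below a positive level that is independent of the initial state. Without disturbances, the inertial angular velocities decay as $O(1/t)$ although the noise persists. Under disturbance torques with a known bound $\bar d$, they converge exponentially to a ball of radius $O(\sqrt{\bar d})$. Both graph conditions are necessary, and no controller based on relative attitudes improves the order $\sqrt{\bar d}$. The admissible noise level is obtained by compactness and is not explicit.

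## 1 Introduction

Li and Duan [1] study the synchronization of spacecraft with unknown inertia matrices on directed graphs that have a spanning tree and are leaderless, meaning that every node has a parent. Their controller uses attitude rates, and they leave open the removal of velocity measurements. Velocity-free synchronization laws are given in [2, 3, 4]. More recently, global results on undirected trees have been obtained by hybrid feedback [5], and almost global results by means of inertial vector measurements [6]. These laws replace the gyroscope by a filter driven by another inertial measurement.

Synchronization without an attitude reference is treated in [7]. There the spacecraft either know their own angular velocities, or use relative velocities and retain a common rotation. Gyroless rate estimators likewise rely on an external field [8] or on the inertial attitude of one vehicle [9]. The obstacle is that aligned spacecraft spinning about a shared principal axis need no torque and give the same relative measurements as spacecraft at rest.

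This paper asks whether a formation with no inertial measurement of any kind can synchronize and stop rotating, globally and in the presence of noise. Known inertia bounds, a known disturbance bound $\bar d$, labels, a common clock and unsaturated torques are assumed. The results are as follows.

1. One fixed torque experiment determines a spacecraft's inertia matrix and inertial angular velocity, to any given accuracy, from its attitude relative to a coasting neighbor. The noise and disturbances must be small, and the record must fit some slowly rotating model. No bound on the true angular velocities is assumed (Theorem 1).
2. On the graphs considered in [1], a communication-free controller meets any attitude tolerance from every initial state, for sufficiently small noise. The residual spin is $O(\sqrt{\bar d})$, and it is zero when $\bar d=0$ (Theorem 2). Identical, symmetric and planar bodies are all allowed.
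3. The problem is solvable on no other graph, the order $\sqrt{\bar d}$ is optimal, and the controller must depend on $\bar d$ (Theorems 3 and 4).

Several design ideas are borrowed. Alternating observation with open-loop steering is used in [10, 11], and inputs that distinguish all states are studied in [12]. Enlarging a scale until the state is captured is the zooming idea of [13]. Copying one neighbor at a time is related to the gossip algorithm of [14]. However, the stabilization results in [10, 11] are local or semiglobal, and observability together with stabilizability does not imply global output-feedback stabilizability [15]. The main new step is to prove that fast-spinning bodies cannot imitate slow ones during the experiment, uniformly over the inertia matrices and however fast they spin. This gives one noise margin for the whole state space.

Section 2 formulates the problem. Section 3 treats estimation, Section 4 constructs the controller, and Section 5 proves the converse results. Examples and conclusions are given in Sections 6 and 7.

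The Euclidean norm is $|\cdot|$ and the induced matrix norm is $\|\cdot\|$. The matrix $S(x)$ is defined by $S(x)y=x\times y$. The unit sphere in $\mathbf R^3$ is $\mathbf S^2$. The standard basis $e_1,e_2,e_3$ is extended by $e_{k+3}=e_k$. All planes pass through the origin.

## 2 Preliminaries and Problem Formulation

Consider $N\ge2$ spacecraft with attitudes $R_i\in SO(3)$ and dynamics

$$
\dot R_i=R_iS(\omega_i),\qquad \dot m_i=m_i\times\omega_i+u_i+d_i,\qquad m_i=J_i\omega_i. \tag{1}
$$

Here $u_i$ is the control torque and $d_i$ is a measurable disturbance with $|d_i|\le\bar d$. The constant inertia matrices are unknown elements of

$$
\mathcal J=\{J=J^T:\ \underline J I\le J\le\bar J I\},
$$

where $0<\underline J\le\bar J$ are known. The dynamics have the following properties.

**Property 1.** Almost everywhere, $\big|\frac{d}{dt}|m_i|\big|\le|u_i+d_i|$.

**Property 2.** For $W>0$, equations (1) are unchanged if time is multiplied by $W$, angular velocities and momenta are divided by $W$, and torques are divided by $W^2$. The new variables are said to be *normalized at scale $W$*.

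**Property 3.** Let $D(J)=\operatorname{tr}(J)I-2J$. Then

$$
JS(b)+S(b)J-S(Jb)=S(D(J)b). \tag{2}
$$

This standard identity (see, e.g., [16]) is checked by diagonalizing $J$. Note that $D(J)\ne0$, because its trace is $\operatorname{tr}J$.

For two bodies, put $X=R_2^TR_1$, $b=X^T\omega_2$ and $v=\omega_1-b$. Then $\dot X=XS(v)$ and $\dot b=b\times v+X^T\dot\omega_2$. By (1) and (2),

$$
J_1\dot v=u_1+d_1-v\times J_1v-S(D(J_1)b)v-b\times J_1b-J_1X^T\dot\omega_2. \tag{3}
$$

The sensing topology is a directed graph $\mathcal G$ on $\{1,\dots,N\}$ without self-loops. If $(j,i)$ is an edge, then $j$ is a parent of $i$, and spacecraft $i$ receives a continuous-time signal $Y_{ij}$ with

$$
\|Y_{ij}(t)-R_j^T(t)R_i(t)\|\le\varepsilon. \tag{4}
$$

Nothing else is assumed about the noise. The graph is *leaderless* if every node has a parent. It has a *directed spanning tree* if some node has a directed path to every other node.

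A *distributed controller* computes $u_i(t)$ from the common time $t$ and the past of the signals $Y_{ij}$ received by spacecraft $i$. Controllers are deterministic and are understood to determine the closed-loop motion uniquely.

**Definition 1.** The robust attitude synchronization problem is *solvable on $\mathcal G$* if, for every $\delta>0$, there are $\varepsilon>0$ and $C>0$ with the following property. For every $\bar d\ge0$, some distributed controller ensures that the motion exists for all $t\ge0$ and

$$
\limsup_{t\to\infty}\|R_i-R_j\|\le\delta,\qquad \limsup_{t\to\infty}|\omega_i|\le C\sqrt{\bar d},\qquad i,j=1,\dots,N,
$$

for all initial states, all inertia matrices in $\mathcal J$, and all admissible noise and disturbances.

A positive tolerance is unavoidable. Replacing one trajectory $R_i$ by $GR_i$, where $G$ is a constant rotation with $\|G-I\|\le\varepsilon$, can be concealed by the noise.

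**Lemma 1.** Suppose that two torque-free bodies have a constant relative attitude for all time and are not both at rest. Then their inertial angular momenta $h_a=R_am_a$, $a=1,2$, are nonzero and have the same direction.

**Proof.** The bodies have the same inertial angular velocity $\varpi=R_a\omega_a$, which is bounded and nonzero. The vectors $h_a$ are constant, and so are the positive numbers $h_a^T\varpi=\omega_a^TJ_a\omega_a$. It therefore suffices to show that $h_1$ and $h_2$ are parallel.

Suppose they are not. Then $\varpi(t)=\varpi_0+f(t)e$, where $e$ is a unit vector orthogonal to both. If $\dot f$ vanished at some time, then $m_a\times\omega_a=0$ at that time, so both $h_a$ would be parallel to $\varpi$. Hence $\dot f$ never vanishes. With the constant $c=h_1^T(\varpi_0\times e)$,

$$
c\dot f=h_1^T(\varpi\times\dot\varpi)=(m_1\times\omega_1)^T\dot\omega_1=\dot\omega_1^TJ_1\dot\omega_1\in(0,\bar J\dot f^2].
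$$

Thus $|\dot f|\ge|c|/\bar J>0$ for all time, contradicting the boundedness of $\varpi$. ∎

## 3 Inertial Rate Estimation from Noisy Relative Attitudes

In this section body 1 applies a known torque on $[0,1]$ while body 2 coasts. Let $s_k$ be the fractional part of $k\sqrt2$, $k\ge1$. These numbers are distinct, and those with $k$ in any one residue class modulo 3 are dense in $[0,1]$. For $0<\alpha\le1$, define

$$
p_K(t)=\alpha\sum_{k=1}^{K}2^{-k}e_k\,\mathbf 1_{\{t\ge s_k\}},\qquad p=\lim_{K\to\infty}p_K. \tag{5}
$$

The convergence is uniform, and $|p_K|\le\alpha$. The controller will use a finite staircase $p_K$. The limit $p$ appears only in the proofs.

An *ideal pair* is a motion of two bodies on $[0,1]$ with inertia matrices in $\mathcal J$ and total torques $p$ and $0$. For such a pair, $\omega_2$ is smooth and $X$ is $C^1$. Every term on the right of (3) other than $p$ is continuous. Hence $v$ has one-sided derivatives at $s_k$, and

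$$
\dot v(s_k^+)-\dot v(s_k^-)=\alpha2^{-k}J_1^{-1}e_k. \tag{6}
$$

**Lemma 2.** For an ideal pair and a nonempty open interval $\mathcal I\subset(0,1)$, the following hold.

(a) If $F$ is a $C^1$ matrix function with three columns and $Fv$ is $C^1$ on $\mathcal I$, then $F=0$ on $\mathcal I$.

(b) If $g:\mathcal I\to\mathbf S^2$ is $C^2$, then $X^Tg$ is not $C^2$ on $\mathcal I$, and its values do not lie in a fixed plane.

**Proof.** (a) By (6), $F(s_k)J_1^{-1}e_k=0$ whenever $s_k\in\mathcal I$. Density of each residue class and continuity of $F$ give $FJ_1^{-1}=0$.

(b) The function $f=X^Tg$ is $C^1$ and satisfies $\dot f=S(f)v+X^T\dot g$. Suppose that $e^Tf$ is $C^2$ for a constant unit vector $e$. Then $e^TS(f)v$ is $C^1$, so (a) shows that $f$ is parallel to $e$. This cannot hold for every $e$, so $f$ is not $C^2$. It also cannot hold when $e^Tf\equiv0$. ∎

**Lemma 3.** Two ideal pairs with the same relative attitude on $[0,1]$ have the same $J_1$, $\omega_1$ and $\omega_2$.

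**Proof.** Mark the second pair by primes. The pairs have the same $v$, so (6) gives $J_1=J_1'$. Put $g=\omega_2-\omega_2'$. Subtracting the two versions of (3) gives

$$
S(D(J_1)X^Tg)\,v=b'\times J_1b'-b\times J_1b-J_1X^T\dot g.
$$

The right side is $C^1$, so $D(J_1)X^Tg=0$ by Lemma 2(a). If $g\ne0$ on an interval, then $X^Tg/|g|$ lies there in the proper subspace $\ker D(J_1)$, contrary to Lemma 2(b). Hence $g=0$. Finally, $\omega_1=v+X^T\omega_2=\omega_1'$. ∎

Lemma 3 gives robustness to noise only on bounded sets of initial states. The next lemma removes that restriction.

**Lemma 4.** Consider a sequence of two-body motions on $[0,1]$ with inertia matrices $J_{1,n},J_{2,n}\in\mathcal J$. Assume that the total torques on body 1 are uniformly bounded and that those on body 2 tend uniformly to zero. If the relative attitudes $X_n$ converge uniformly to the relative attitude $X^*$ of an ideal pair, then the initial momenta of both bodies are bounded.

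**Proof.** Suppose that $\Omega_n=\max_a|m_{a,n}(0)|\to\infty$ along a subsequence. Further subsequences are taken without relabeling. A contradiction with Lemma 2(b) will be obtained from the momentum directions $\gamma_{a,n}=m_{a,n}/|m_{a,n}|$.

*Step 1: the momenta align.* Take any $t_n\in[1/4,3/4]$, and normalize the motions at scale $\Omega_n$ with time origin $t_n$. The normalized momenta are bounded by Property 1, and the normalized torques tend to zero. Along a subsequence, $t_n\to t$ and the motions converge on compact time intervals to two torque-free motions on $\mathbf R$. Their relative attitude is the constant $X^*(t)$, and one of their momenta has norm one. Lemma 1 therefore applies.

This argument works for every subsequence and every choice of $t_n$. Together with Property 1, it shows that both $|m_{a,n}|$ are at least a fixed positive multiple of $\Omega_n$ for large $n$, and that

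$$
\gamma_{2,n}-X^*\gamma_{1,n}\to0,\qquad |m_{a,n}(t)|/|m_{a,n}(0)|\to1, \tag{7}
$$

uniformly on $[1/4,3/4]$.

*Step 2: the directions converge on some interval.* Write the traceless part of $J_{a,n}^{-1}$ as $\kappa_{a,n}B_{a,n}$, where $\kappa_{a,n}\ge0$ and $B_{a,n}$ is symmetric and traceless with norm one. If $\kappa_{a,n}=0$, choose any such $B_{a,n}$. By (1),

$$
\dot\gamma_{a,n}=\kappa_{a,n}|m_{a,n}|\,\gamma_{a,n}\times B_{a,n}\gamma_{a,n}+O(\Omega_n^{-1}). \tag{8}
$$

The first term on the right is orthogonal to $B_{a,n}\gamma_{a,n}$, so $\gamma_{a,n}^TB_{a,n}\gamma_{a,n}$ has derivative $O(\Omega_n^{-1})$. One may thus assume that this function converges uniformly to a constant $\ell_a$, and that $B_{a,n}\to B_a$. Put

$$
Q_a=B_a-\ell_aI,\qquad \mathcal C_a=\{x\in\mathbf S^2:\ x^TQ_ax=0\}.
$$

Neither $Q_a$ is a multiple of $I$. By (7), if $t_n\to t$ in $[1/4,3/4]$, every limit point of $\gamma_{1,n}(t_n)$ belongs to

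$$
\mathcal F(t)=\mathcal C_1\cap X^*(t)^T\mathcal C_2.
$$

Suppose that $\mathcal C_1\cap X^T\mathcal C_2$ is infinite for some $X\in SO(3)$. By Bézout's theorem, the forms $x^TQ_1x$ and $x^TX^TQ_2Xx$ have a common irreducible complex factor that vanishes at infinitely many real projective points. There are two cases.

- The factor is linear. It then defines a real plane, and $X$ maps a unit normal of a linear factor of $x^TQ_1x$ to a unit normal of a linear factor of $x^TQ_2x$.
- The factor is quadratic. Then $X^TQ_2X$ is a nonzero multiple of $Q_1$. The matrix $Q_1$ has a simple eigenvalue, and $X$ maps a corresponding unit eigenvector to a unit eigenvector for a simple eigenvalue of $Q_2$.

In both cases $Xx=y$ for one of finitely many pairs $(x,y)$ of unit vectors determined by $Q_1$ and $Q_2$. Each closed set $\{t:X^*(t)x=y\}$ has empty interior, by Lemma 2(b) with $g\equiv y$. Hence there is a compact interval $\mathcal I\subset[1/4,3/4]$ of positive length on which $\mathcal F(t)$ is always finite.

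The functions $\gamma_{1,n}$ are equicontinuous on $\mathcal I$. Otherwise, along a subsequence, there would be $t_n,t_n'\to t$ in $\mathcal I$ such that $\gamma_{1,n}(t_n)\to x_0$ and $|\gamma_{1,n}(t_n')-\gamma_{1,n}(t_n)|\ge r>0$. The intermediate value theorem would then give a point of $\mathcal F(t)$ at every distance in $(0,r)$ from $x_0$, which is impossible. By the Arzelà–Ascoli theorem and (7), one may assume that

$$
\gamma_{a,n}\to g_a\ \text{ uniformly on }\mathcal I,\qquad g_1=X^{*T}g_2. \tag{9}
$$

*Step 3: each $g_a$ is smooth or planar.* Assume that $\lambda_{a,n}=\kappa_{a,n}|m_{a,n}(0)|$ tends to $\lambda_a\in[0,\infty]$. If $\lambda_a$ is finite, the integral form of (8) gives $\dot g_a=\lambda_ag_a\times B_ag_a$, so $g_a$ is smooth.

If $\lambda_a=\infty$, dividing the integral form by $\lambda_{a,n}$ gives $g_a\times B_ag_a=0$. Since $g_a^TB_ag_a=\ell_a$, the curve $g_a$ lies in $\ker Q_a$, which has dimension one or two. In dimension one, $g_a$ is constant.

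*Step 4: $g_2$ is smooth.* Only the case $\lambda_2=\infty$ and $\dim\ker Q_2=2$ remains. Choose convergent right-handed principal frames of $J_{2,n}$ whose first two axes span $\ker Q_2$ in the limit. Suppressing $n$, let $c_1,c_2,c_3$ be the corresponding eigenvalues of $J_{2,n}^{-1}$, and let $x_1,x_2,x_3$ be the components of $m_{2,n}$. Because the torque on body 2 tends to zero,

$$
\begin{aligned}
\dot x_1&=(c_3-c_2)x_2x_3+o(1),\\
\dot x_2&=(c_1-c_3)x_3x_1+o(1),\\
\dot x_3&=(c_2-c_1)x_1x_2+o(1).
\end{aligned}
$$

The ratio $q=(c_2-c_3)/(c_1-c_3)$ equals the same ratio for the eigenvalues of $B_{2,n}$, so $q\to1$. Define

$$
x_1=\rho_n\cos\phi_n,\qquad \sqrt q\,x_2=\rho_n\sin\phi_n,\qquad \zeta_n=\sqrt q\,(c_1-c_3)x_3,
$$

with $\rho_n>0$. By (7) and (9), $\rho_n/|m_{2,n}(0)|\to1$ uniformly on $\mathcal I$. Suitable continuous branches $\phi_n$ converge uniformly to a polar angle $\phi$ of $g_2$. Since $c_1,c_2,c_3$ are bounded, differentiation gives

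$$
\dot\phi_n=\zeta_n+o(1),\qquad \dot\zeta_n=\mu_n(1+o(1))\sin2\phi_n+o(1).
$$

Here $\mu_n=\frac12(c_1-c_3)(c_2-c_1)|m_{2,n}(0)|^2$ is constant in time, and the errors are uniform on $\mathcal I$. For a smooth $\psi$ supported in the interior of $\mathcal I$, two integrations by parts yield

$$
\int\phi_n\ddot\psi\,dt=\mu_n\Big(\int\psi\sin2\phi\,dt+o(1)\Big)+o(1).
$$

If a subsequence of $\mu_n$ has a finite limit $\mu$, then $\ddot\phi=\mu\sin2\phi$ in the sense of distributions, so $\phi$ is smooth. Otherwise, division by $\mu_n$ gives $\sin2\phi=0$, so $\phi$ is constant.

Thus $g_2$ is smooth in the interior of $\mathcal I$, while $X^{*T}g_2=g_1$ is smooth or planar. This contradicts Lemma 2(b). ∎

A *model pair* is a two-body motion on $[0,1]$ with total torques $p_K$ and $0$, inertia matrices in $\mathcal J$, and initial momenta of norm at most one. Its variables carry hats. Its relative attitude and angular velocities are determined by $(\hat X(0),\hat m_1(0),\hat m_2(0),\hat J_1,\hat J_2)$, which ranges over a compact finite-dimensional set.

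**Theorem 1.** For every $\alpha\in(0,1]$ and $\eta>0$, there are an integer $K$ and a number $\varepsilon>0$ with the following property. Let two bodies have inertia matrices in $\mathcal J$, arbitrary initial states, and total torques $p_K+d_1$ and $d_2$, where $|d_1|,|d_2|\le\varepsilon$. If some model pair satisfies $\|X-\hat X\|\le3\varepsilon$ on $[0,1]$, then

$$
\|J_1-\hat J_1\|+|\omega_1(t)-\hat\omega_1(t)|+|\omega_2(t)-\hat\omega_2(t)|\le\eta,\qquad t\in[0,1]. \tag{10}
$$

**Proof.** Otherwise there is a counterexample with $K=n$ and $\varepsilon=1/n$ for every $n$. Along a subsequence, the model pairs converge uniformly to an ideal pair with relative attitude $X^*$. The true relative attitudes also converge uniformly to $X^*$.

By Lemma 4, the true initial momenta are bounded. A further subsequence of the true pairs therefore converges uniformly to an ideal pair with the same relative attitude $X^*$. By Lemma 3, the left side of (10) tends uniformly to zero, a contradiction. ∎

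**Remark 1.** The hypothesis on $X-\hat X$ can be verified from noisy data: by (4), it holds whenever $\hat X$ fits the measurement to within $2\varepsilon$. A good fit thus proves that the estimate is accurate, with no prior bound on the spin. The theorem remains true when $\varepsilon$ is decreased.

## 4 Distributed Robust Attitude Synchronization

The spacecraft take turns. The active spacecraft repeats the experiment of Section 3 at increasing scales until a model fits, and then maneuvers to rest at a target attitude.

**Maneuver.** Let $\hat J\in\mathcal J$, $\hat E\in SO(3)$ and $|\hat J\hat\omega|\le2$. Write $\hat E=\exp S(\xi)$ with $|\xi|\le\pi$. For $s\in[0,1]$, define

$$
\begin{aligned}
E^r(s)&=\exp\big((1-3s^2+2s^3)S(\xi)\big)\exp\big(s(1-s)^2S(\hat\omega)\big),\\
S(\omega^r)&=(E^r)^T\dot E^r,\qquad u^r=\hat J\dot\omega^r+\omega^r\times\hat J\omega^r.
\end{aligned} \tag{11}
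$$

The torque $u^r$ steers a body with inertia $\hat J$ from $(\hat E,\hat\omega)$ to $(I,0)$. Apply $u^r+d$ instead to a body with inertia $J\in\mathcal J$ and state $(E,\omega)$. Suppose that, for some $\eta\le1$,

$$
\|J-\hat J\|+|\omega(0)-\hat\omega|\le\eta,\qquad \|E(0)-\hat E\|\le3\eta,\qquad |d|\le\eta.
$$

The torque is uniformly bounded, so Property 1 confines both motions to a fixed compact set. On this set (1) is Lipschitz in the state and in $J$. Gronwall's inequality gives a constant $C_1\ge1$, depending only on $\underline J$ and $\bar J$, such that on $[0,1]$

$$
|u^r|\le C_1,\qquad |J\omega|\le C_1,\qquad \|E-E^r\|\le C_1\eta,\qquad |J\omega(1)|\le C_1\eta. \tag{12}
$$

**Parameters.** Let $0<\alpha\le1/8$; its value is fixed in the proof of Theorem 2. Put $\eta=\alpha/C_1$, and take $K$ and $\varepsilon\le\eta$ from Theorem 1. Choose $\nu\in(0,\varepsilon]$ so that adding disturbances bounded by $\nu$ changes the relative attitude of any model pair by at most $\varepsilon$ on $[0,1]$. This is possible by Gronwall's inequality. In particular, $\nu\le\varepsilon\le\eta\le\alpha$.

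**Schedule.** Time is divided into slots $[T_k,T_{k+1})$, where $T_0=0$ and $T_{k+1}=T_k+2/w_k$ for given numbers $w_k>0$. Each slot has a preassigned entry $(i,j,r)$ with $i\ne j$ and $r\in\{i,j\}$. If $j$ is a parent of $i$, then $i$ is *active*, $j$ is its *reference*, and $r$ is its *target*. Otherwise no spacecraft is active. Inactive spacecraft apply zero torque.

A *sweep* consists of $N$ consecutive slots in which every spacecraft is active once. The first spacecraft is its own target, and each later one has a target that was active earlier in the sweep. The entries are chosen to have a period $P\ge N$ that contains a sweep.

Such a schedule exists if $\mathcal G$ is leaderless and has a directed spanning tree. Start with the root, using any of its parents as reference, and proceed outward along the tree. This gives $P=N$. If the graph is unknown, concatenate all sweeps of the complete directed graph on $N$ nodes. Then $P$ depends only on $N$, and a spacecraft needs only $N$, its own label and the labels of its parents.

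**Control law.** In a slot with $w_k=w$, the active spacecraft $i$ sets $W=w$ and proceeds as follows.

1. Starting at the current time $t_0$, apply $u_i(t)=W^2p_K(W(t-t_0))$ for a time $1/W$.
2. Test whether some model pair satisfies
$$
\|Y_{ij}(t_0+s/W)-\hat X(s)\|\le2\varepsilon\quad\text{for all }s\in[0,1]. \tag{13}
$$
If none does, double $W$ and return to step 1.
3. Otherwise accept the test and select such a model by any fixed rule. Put $\hat J=\hat J_1$ and $\hat\omega=\hat\omega_1(1)$. Put $\hat E=\hat X(1)$ if $r=j$, and $\hat E=I$ if $r=i$. Starting at $t_1=t_0+1/W$, apply $u_i(t)=W^2u^r(W(t-t_1))$ for a time $1/W$.

If the test is accepted at $W=2^lw$, the total duration is $(1+\frac12+\dots+2^{-l}+2^{-l})/w=2/w$. The maneuver therefore ends exactly with the slot.

**Lemma 5.** Suppose that $\bar d\le\nu w^2$, and let $M=\max\{|m_i|,|m_j|\}$ at the start of the slot. Then a test is accepted at a scale $W\le\max\{w,4M\}$. With $A=R_r(t_1)$, the maneuver satisfies $\|A^TR_i-E^r\|\le\alpha$ in normalized time. At the end of the slot,

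$$
|m_i|\le\max\{\alpha w,M/2\},\qquad \|R_i-A\|\le\alpha. \tag{14}
$$

Throughout the slot, $|m_i|\le C\max\{w,M\}$ and $|u_i|\le C\max\{w,M\}^2$, where $C$ depends only on $\underline J$ and $\bar J$.

**Proof.** The tests preceding scale $W$ supply a total impulse of at most $\alpha W$. The disturbance supplies at most $2\bar d/w\le2\alpha w$ to each body during the slot. By Property 1, both momenta are at most $M+3\alpha W\le M+W/2$ when the test at scale $W$ begins. Its normalized disturbances are at most $\nu$.

If $W\ge2M$, the true normalized initial data are those of a model pair. This model satisfies (13), by (4) and the choice of $\nu$. A test can therefore fail only if $W<2M$, which proves the bound on the accepted scale.

At the accepted scale, whether or not $W\ge2M$, (4) and (13) give $\|X-\hat X\|\le3\varepsilon$. Thus Theorem 1 applies to the normalized motion. Also $|\hat J\hat\omega|\le1+\alpha\le2$. Hence (12) holds with $E=A^TR_i$ and $C_1\eta=\alpha$. This gives the attitude bounds and a final momentum of at most $\alpha W\le\max\{\alpha w,M/2\}$. The remaining bounds follow from Property 1 during the tests and from (12) during the maneuver. ∎

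**Theorem 2.** Let $\mathcal G$ be leaderless and have a directed spanning tree, and fix a schedule as above. For every $\delta>0$, the parameters $\alpha,K,\varepsilon,\nu$ and constants $C,\lambda>0$ can be chosen, depending only on $\delta,\underline J,\bar J,P$, so that the following hold. They are valid for all inertia matrices in $\mathcal J$, all initial states, all noise satisfying (4), and every $w>0$. Write $\Omega_0=\max_i|\omega_i(0)|$.

(a) If $w_k=w$ and $\bar d\le\nu w^2$, then
$$
|\omega_i(t)|\le C\big(\Omega_0e^{-\lambda wt}+w\big). \tag{15}
$$

(b) If $w_k=(3/4)^{k/P}w$ and $\bar d=0$, then
$$
|\omega_i(t)|\le C\,\frac{\Omega_0+w}{1+wt}. \tag{16}
$$

In both cases, $|u_i(t)|$ is at most a constant times the square of the right side. Moreover, $\max_{i,j}\|R_i(t)-R_j(t)\|\le\delta$ at all times after the first $C\log(2+\Omega_0/w)$ slots.

**Proof.** Require $\alpha\le1/(60P)$. Until $\alpha$ is fixed at the end, $C$ denotes constants depending only on $\underline J,\bar J,P$. In both cases, $w_k$ is nonincreasing, $w_{k+P}\ge\frac34w_k$ and $\bar d\le\nu w_k^2$. By Lemma 5, each slot contains finitely many tests, so the motion exists for all time.

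*Angular velocities.* Let $M_k=\max_i|m_i(T_k)|$. An inactive spacecraft gains at most $2\alpha w_k$ of momentum in slot $k$. Together with (14), this gives

$$
M_{k+1}\le M_k+2\alpha w_k. \tag{17}
$$

Every spacecraft is active in one of the slots $k,\dots,k+P-1$. If $l$ is its last active slot among these, then (14) and (17) bound its momentum at $T_{l+1}$ by $M_k/2+(l-k+1)\alpha w_k$. Adding the gains in the remaining slots yields

$$
M_{k+P}\le M_k/2+2P\alpha w_k.
$$

Thus $z_k=M_k/w_k$ satisfies $z_{k+P}\le\frac23z_k+\frac83P\alpha$. Iterating, and using (17) between multiples of $P$, gives

$$
z_k\le2(2/3)^{\lfloor k/P\rfloor}z_0+14P\alpha. \tag{18}
$$

By Lemma 5, throughout slot $k$ all angular velocities are at most $Cw_k(1+z_k)$, and all control torques are at most $Cw_k^2(1+z_k)^2$. In case (a), $T_k=2k/w$, and (15) follows. In case (b), summing a geometric series gives $1+wT_{k+1}\le Cw/w_k$, and (16) follows. The torque bounds follow in the same way.

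*Attitudes.* Consider the slots from which the first term in (18) is at most $P\alpha$. In these slots $z_k\le15P\alpha\le1/4$, so the first test is accepted. A spacecraft that is coasting or testing has momentum at most $(15P+3)\alpha w_k$. Its attitude therefore changes by at most $2(15P+3)\alpha/\underline J$ during that part of the slot. Put

$$
\beta=\alpha+2(15P+3)\alpha/\underline J.
$$

By (14), an inactive spacecraft $l$ and an active spacecraft $i$ with target $r$ satisfy

$$
\|R_l(T_{k+1})-R_l(T_k)\|\le\beta,\qquad \|R_i(T_{k+1})-R_r(T_k)\|\le\beta. \tag{19}
$$

Let $\Delta_k=\max_{i,j}\|R_i(T_k)-R_j(T_k)\|$. Then $\Delta_{k+1}\le\Delta_k+2\beta$. By induction using (19), after $s$ slots of a sweep, its first $s$ spacecraft are within $s\beta$ of the attitude that its first spacecraft had when the sweep began. Thus $\Delta_k\le2N\beta$ at the end of each sweep. Sweeps recur every $P$ slots, so after at most $2P$ further slots,

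$$
\Delta_k\le2N\beta+2P\beta\le4P\beta
$$

for all subsequent $k$.

It remains to bound the motion during a maneuver. Its data satisfy $\|\hat E-I\|\le\Delta_k+2\beta+3\varepsilon\le C\alpha$, and $|\hat\omega|\le C\alpha$ by (10). Since $|\xi|\le\frac\pi2\|\hat E-I\|$, formula (11) gives $\|E^r-I\|\le C\alpha$. By Lemma 5, the active spacecraft stays within $C\alpha$ of $A$. Hence all attitude differences are at most $C_2\alpha$ at all subsequent times, where $C_2$ is independent of $\alpha$.

Choose $\alpha=\min\{1/(60P),\delta/C_2\}$. The bound on the number of initial slots follows from (18). ∎

**Remark 2.** For $\bar d>0$, the choice $w=\sqrt{\bar d/\nu}$ in (a) gives a residual spin $O(\sqrt{\bar d})$. Neither $\varepsilon$ nor the constants depend on $\bar d$ or on the initial state. In (b), persistent noise leaves no residual spin. Attitude errors are unchanged by the scaling in Property 2, so a fixed noise level causes a rate error proportional to the current scale, which tends to zero.

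**Remark 3.** Unlike the laws in [1]–[6], this controller uses no measurement referred to the inertial frame. It also allows directed graphs with cycles, whereas [5, 6] assume undirected trees. In exchange, it needs a common clock, inertia bounds and the solution of the nonconvex fitting problem (13), and it synchronizes only to a tolerance. Its torque grows with the initial spin. By Property 1, no fixed torque bound is compatible with a global estimate of the form (15).

## 5 Limits of Achievable Performance

**Theorem 3.** The robust attitude synchronization problem is solvable on $\mathcal G$ if and only if $\mathcal G$ is leaderless and has a directed spanning tree.

**Proof.** Sufficiency follows from Theorem 2 and Remark 2. For necessity, take zero noise and zero disturbances.

Suppose that node $i$ has no parent. Then $u_i$ is a fixed function of time. The vector field $m\times J_i^{-1}m+u_i(t)$ has zero divergence, so its flow preserves volume. For any $\rho>0$, the initial momenta for which $|m_i(t)|\le\rho$ therefore form a set of volume $4\pi\rho^3/3$ at every $t$. By Fatou's lemma, those for which $\limsup|m_i(t)|<\rho$ form a set of finite volume. No ultimate bound can hold for all initial states.

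Suppose next that there is no directed spanning tree. Then there are two distinct strongly connected components $U$ and $V$ with no incoming edges. Multiply all initial attitudes in $U$ on the left by a half-turn $G$. The measurements and torques in $U$ are unchanged, so its attitudes become $GR_i(t)$. The motion in $V$ is unchanged. For $i\in U$ and $j\in V$,

$$
2=\|GR_i-R_i\|\le\|GR_i-R_j\|+\|R_i-R_j\|.
$$

The two motions cannot both meet a tolerance $\delta<1$. ∎

**Theorem 4.** Consider any controller whose torques are determined by time and the past relative attitudes. It may be centralized, know the inertia matrices, and measure all relative attitudes exactly. Fix an initial state whose undisturbed motion exists for all time, and let $\bar d>0$.

(a) There are disturbances bounded by $\bar d$ for which
$$
\limsup_{t\to\infty}\max_i|\omega_i(t)|\ge\tfrac13\sqrt{\bar d/\bar J}.
$$

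(b) Suppose that $J_i=\bar JI$ for all $i$ and that all angular velocities of the undisturbed motion tend to zero. Then there are disturbances bounded by $\bar d$ for which $|\omega_i(t)|\to\infty$ for all $i$.

**Proof.** Let $(R_i,\omega_i,u_i)$ be the undisturbed motion. Given a Lipschitz function $g$ with $g(0)=0$, let $\dot G=GS(g)$ and $G(0)=I$. The attitudes $GR_i$ have angular velocities $\omega_i+b_i$, where $b_i=R_i^Tg$. They have the same initial state and the same relative attitudes as the original motion, so the controller produces the same torques. By (2), they solve (1) with

$$
d_i=J_iR_i^T\dot g+(D(J_i)b_i)\times\omega_i+b_i\times J_ib_i. \tag{20}
$$

(a) Put $\theta=\frac13\sqrt{\bar d/\bar J}$. If the undisturbed motion satisfies the claimed inequality, take $d_i=0$. Otherwise all $|\omega_i|$ are at most $\theta$ after some time $T$. Let $g=0$ up to $T$, and then increase it with $|\dot g|\le\theta^2$ to a constant vector of length $2\theta$. Since $\|D(J_i)\|\le2\bar J$, (20) gives

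$$
|d_i|\le\bar J(\theta^2+4\theta^2+4\theta^2)=\bar d.
$$

Eventually $|\omega_i+b_i|\ge\theta$.

(b) The last term in (20) vanishes, so $|d_i|\le\bar J(|\dot g|+|g||\omega_i|)$. Since $\omega_i\to0$, one can let $|g|\to\infty$ slowly enough that this bound never exceeds $\bar d$. ∎

**Remark 4.** With a gyroscope, the feedback $u_i=-k\omega_i$ leaves a spin $O(\bar d/k)$, which can be made arbitrarily small. Part (a) shows that no gain achieves this with relative attitudes alone. Part (b) shows that a controller meeting Definition 1 for $\bar d=0$ cannot meet it for any $\bar d>0$. The two cases of Theorem 2 therefore require different controllers.

## 6 Examples

**Example 1.** The six-spacecraft graph in [1] contains the edges $(4,1)$, $(1,2)$, $(1,3)$, $(1,4)$, $(4,5)$ and $(5,6)$. A schedule with $P=6$ is

$$
(1,4,1),\quad(2,1,1),\quad(3,1,1),\quad(4,1,1),\quad(5,4,4),\quad(6,5,5).
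$$

Let the spacecraft be identical, undisturbed, aligned and spinning about a principal axis. Any controller that applies no torque while the formation stays aligned leaves this spin unchanged. By Theorem 2(b), the present controller drives it to zero, whatever its initial magnitude.

**Example 2.** Slow relative motion under bounded torques does not by itself imply slow inertial motion, even if the relative motion involves all three axes. Let $J_1=J_2=\operatorname{diag}(2,2,1)$. Write $\mathcal R_k(\theta)=\exp(\theta S(e_k))$ and

$$
R_a=\mathcal R_3(\psi_a)\mathcal R_1(\theta_a)\mathcal R_3(\phi_a),\qquad a=1,2.
$$

Choose any smooth functions $\chi_a,\phi_a$ on $[0,1]$. For large $\Omega$, set $\psi_a=\Omega t+\chi_a$ and $\theta_a=\arccos(\dot\phi_a/\dot\psi_a)$. The kinetic energy of body $a$ is

$$
\dot\theta_a^2+\dot\psi_a^2\sin^2\theta_a+\tfrac12(\dot\phi_a+\dot\psi_a\cos\theta_a)^2.
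$$

Lagrange's equations give the generalized torques $2\ddot\chi_a$, $2\ddot\theta_a$ and $2\ddot\phi_a$. As $\Omega\to\infty$, one has $\theta_a\to\pi/2$, the body torques remain bounded, and

$$
R_2^TR_1\to\mathcal R_3(-\phi_2)\,\mathcal R_2(\chi_1-\chi_2)\,\mathcal R_3(\phi_1).
$$

The limit is an arbitrary smooth curve in an Euler-angle chart. Two fast-spinning bodies can thus imitate any such slow motion if both receive torques. Step 4 of Lemma 4 excludes this imitation during the experiment by using the fact that the reference spacecraft coasts.

## 7 Conclusions

Spacecraft with unknown inertia matrices can be synchronized to any tolerance and detumbled from every initial state, using only relative attitudes corrupted by small persistent noise. With known inertia and disturbance bounds, labels, a common clock and unsaturated torques, this is possible exactly on leaderless graphs with a directed spanning tree. The best residual spin is of order $\sqrt{\bar d}$. An explicit value of the noise margin is not obtained here, and global versions with saturated torques or sampled measurements remain open.

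## References

[1] Z. Li and Z. Duan, "Distributed adaptive attitude synchronization of multiple spacecraft," arXiv:1102.5603, 2011.

[2] J. R. Lawton and R. W. Beard, "Synchronized multiple spacecraft rotations," *Automatica*, vol. 38, 2002.

[3] A. Abdessameud and A. Tayebi, "Attitude synchronization of a group of spacecraft without velocity measurements," *IEEE Trans. Automatic Control*, vol. 54, 2009.

[4] W. Ren, "Distributed cooperative attitude synchronization and tracking for multiple rigid bodies," *IEEE Trans. Control Systems Technology*, vol. 18, 2010.

[5] M. Boughellaba, S. Berkane, and A. Tayebi, "Global attitude synchronization for heterogeneous multi-agent systems on SO(3)," arXiv:2501.11188, 2025.

[6] M. Afshari, M. Boughellaba, and A. Tayebi, "Velocity-free attitude synchronization using vector measurements," arXiv:2609.14752, 2026.

[7] A. Sarlette, R. Sepulchre, and N. E. Leonard, "Autonomous rigid body attitude synchronization," *Automatica*, vol. 45, 2009.

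[8] M. L. Psiaki and Y. Oshman, "Spacecraft attitude rate estimation from geomagnetic field measurements," *J. Guidance, Control, and Dynamics*, vol. 26, 2003.

[9] J. K. Thienel and R. M. Sanner, "Hubble Space Telescope angular velocity estimation during the robotic servicing mission," *J. Guidance, Control, and Dynamics*, vol. 30, 2007.

[10] J.-M. Coron, "On the stabilization of controllable and observable systems by an output feedback law," *Mathematics of Control, Signals, and Systems*, vol. 7, 1994.

[11] H. Shim and A. R. Teel, "Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback," *Automatica*, vol. 39, 2003.

[12] H. J. Sussmann, "Single-input observability of continuous-time systems," *Mathematical Systems Theory*, vol. 12, 1979.

[13] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Automatic Control*, vol. 45, 2000.

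[14] A. Sarlette, S. E. Tuna, V. D. Blondel, and R. Sepulchre, "Global synchronization on the circle," *Proc. 17th IFAC World Congress*, 2008.

[15] F. Mazenc, L. Praly, and W. P. Dayawansa, "Global stabilization by output feedback: examples and counterexamples," *Systems & Control Letters*, vol. 23, 1994.

[16] T. Lee, "Geometric tracking control of the attitude dynamics of a rigid body on SO(3)," arXiv:1010.1725, 2010.
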